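\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Lag}{\mathcal{L}_\sigma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{An Elementary Proof of the Saddle Point Theorem\\
for Lipschitz-Constrained Learning, in Corrected Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krishnan, Al Makdah and Pasqualetti state that loss minimization under a
Lipschitz constraint has a unique saddle point, that its multiplier is an
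integrable function, and that it solves a weighted Poisson equation. We give
an elementary proof, valid in all input and output dimensions, which consists
of testing one penalized equation against explicit functions. It needs no
duality theorem, no decomposition of finitely additive measures and no optimal
transport. The statement is false as printed, so we amend it in two places.
The input density must be square integrable: we construct a density, lying in
$L^q$ for every $q<2$, for which no integrable multiplier exists. The Poisson
equation must also allow a reaction from the boundary of the output set. The
reaction vanishes for the squared loss and for minimizers with interior values.
\end{abstract}

\section{Introduction}
A bound on the gradient of a model limits the effect that a small change of
the input can have on the prediction. The best model obeying such a bound
solves
\begin{equation}\label{eq:problem}
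  \min_{f\in\Lip(\X;\Y)} L_\sigma(f):=\mathbb{E}_{(x,y)\sim\sigma}
  \big[\ell(f(x),y)\big],
  \qquad\text{s.t.}\quad |\nabla f|\le\alpha\ \text{ a.e.},
\end{equation}
where $\sigma$ is the law of the data and $\ell$ is the loss. The main theorem
of Krishnan, Al Makdah and Pasqualetti \cite[Theorem 2.1]{KAP} describes the
solution by a Poisson equation whose weight is the Lagrange multiplier of the
constraint. Existence and uniqueness of the minimizer are routine. The
difficulty lies in the multiplier, which abstract duality supplies only as an
element of $(L^\infty)^*$. One has to show that it can be taken to be a
function, and that this function is unique.

\medskip\noindent\textbf{Contributions.}
In Section~\ref{sec:main} we obtain both facts from one estimate, which
controls the derivative of the multiplier along $\nabla f$. The multiplier is
built directly as a weak limit in $L^2$. The only background needed is the
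Arzel\`a--Ascoli theorem, weak compactness and basic Sobolev calculus.

The theorem cannot be proved exactly as printed, because it is false. We assume
in addition that the input density is in $L^2$, and we include in the equation
the reaction of the constraint $f(x)\in\Y$. Section~\ref{sec:sharp} shows that
neither change can be omitted and that the exponent $2$ cannot be lowered. We
keep all other conclusions, and we ask for no smoothness of the domain or the
density and no positive lower bound on the density.

\medskip\noindent\textbf{Related work.}
The argument in \cite[Appendix D]{KAP} combines an abstract multiplier rule
\cite{BS}, a minimax theorem and the Yosida--Hewitt decomposition \cite{YH}.
It has two gaps. Uniqueness of the multiplier is attributed to strict convexity
of $L_\sigma$, which gives uniqueness of the minimizer only. Integrability is
obtained by arguing that no multiplier has a purely finitely additive part,
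which Example~\ref{ex:charge} disproves.

For scalar outputs, the optimality conditions form the Monge--Kantorovich
system and the multiplier is a transport density. It is integrable and unique
even for $L^1$ data, by work of Feldman and McCann \cite{FM} and Ambrosio
\cite{Amb}; Santambrogio \cite{San} gave a short proof of integrability. These
arguments use transport rays or plans, and do not apply to vector outputs. For
vector-valued gradient constraints, the survey \cite[Section 2.3]{RS} gives
multipliers in $(L^\infty)^*$ and reports that further properties are unknown.
We know of no earlier complete proof of the theorem for vector outputs.

The closest work in method is that of De Pascale, Evans and Pratelli
\cite{DEP}, who bound scalar transport densities in $L^q$, $q\ge2$, by
penalization and integration by parts. Our step (iii) is their computation for
$q=2$, carried out for systems. A variable gradient bound was brought into that
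computation in \cite{AS17} and an obstacle in \cite{AS25}, both for scalar
problems. We also borrow the monotonicity estimate for a penalty term
\cite{BrS}, Nirenberg's difference quotients, the reading of multipliers as
sensitivities \cite{BS}, and the renormalization idea of DiPerna and Lions
\cite{DL}. What we add is an extension that removes the boundary, and the route
to uniqueness in steps (iv)--(vi). The counterexample uses spirals in the
manner of Nash \cite{Nash}.

\medskip\noindent\textbf{Notation.}
For $f$ from $\R^d$ to $\R^m$, the gradient $\nabla f$ is an $m\times d$ matrix
and $\dv$ acts on rows. We write $A:B$ for the Hilbert--Schmidt product and, as
in \cite{KAP}, $|A|$ for its norm. The symbol $\|\cdot\|$ denotes the $L^2$
norm. Norms and integrals refer to Lebesgue measure unless another is named.
For a closed convex set $K$, the nearest point projection is $P_K$, and
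$N_K(y_0)=\{n: n\cdot(y-y_0)\le0\text{ for all }y\in K\}$ is the normal cone at
$y_0\in K$.

\section{Lipschitz-constrained loss minimization and its saddle point}
\label{sec:main}
We work in the setting of \cite{KAP}. The sets $\X\subset\R^d$ and
$\Y\subset\R^m$ are compact and convex. The probability measure $\sigma$ on
$\X\times\Y$ is absolutely continuous, with marginal $\mu=\rho\,dx$ and
conditional $\pi$. The loss $\ell$ is Lipschitz, and strictly convex in its
first argument. Three conventions are tacit in \cite{KAP}, where the equation
divides by $\rho$ and contains $\nabla_1\ell$, and where the proof needs a
strictly feasible map: $\rho>0$ a.e.\ in $\X$, the loss is differentiable in
its first argument, and $\alpha>0$. Put
\[
  g_f(x)=\mathbb{E}_{y\sim\pi(\cdot|x)}\big[\nabla_1\ell(f(x),y)\big],\qquad
  G_f=\tfrac12\big(|\nabla f|^2-\alpha^2\big),\qquad
  \Lag(f,\lambda)=L_\sigma(f)+\lambda(G_f),
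\]
for $f\in\Lip(\X;\Y)$ and $\lambda\in L^\infty(\X,\mu)^*_{\ge0}$. A function
$\lambda\in L^1(\X,\mu)$ acts by $\lambda(G)=\int\lambda G\,d\mu$. A pair
$(f,\lambda)$ is a \emph{saddle point} if
$\Lag(f,\lambda')\le\Lag(f,\lambda)\le\Lag(v,\lambda)$ for all such pairs
$(v,\lambda')$.

\begin{theorem}\textbf{\textit{(Unique saddle point and optimality
conditions)}}\label{thm:main}
Problem~\eqref{eq:problem} has exactly one minimizer $f^*$. If
$\rho\in L^2(\X)$, then $\Lag$ has exactly one saddle point in
$\Lip(\X;\Y)\times L^1(\X,\mu)_{\ge0}$. It has the form $(f^*,\lambda^*)$ with
$\rho\lambda^*\in L^2(\X)$, and it satisfies:
\begin{enumerate}
\item Stationarity: for some $\nu^*\in L^2(\X;\R^m)$ with
$\nu^*\in N_\Y(f^*)$ a.e., in the weak sense,
\begin{equation}\label{eq:poisson}
  -\frac1\rho\dv(\rho\lambda^*\nabla f^*)+g_{f^*}=-\frac{\nu^*}{\rho}
  \ \text{ in }\X,\qquad
  \rho\lambda^*\nabla f^*\,\mathbf{n}=0\ \text{ on }\partial\X,
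\end{equation}
where $\mathbf n$ is the outer normal. The reaction $\nu^*$ is zero whenever
\begin{equation}\label{eq:inward}
  g_{f^*}(x)\cdot n\ge0\quad\text{for a.e.\ $x$ and all }n\in N_\Y(f^*(x)).
\end{equation}
\item Feasibility: $|\nabla f^*|\le\alpha$ and $\lambda^*\ge0$ a.e.
\item Complementary slackness: $\lambda^*(|\nabla f^*|-\alpha)=0$ a.e.
\end{enumerate}
Any other saddle point has the form $(f^*,\lambda)$, where $\lambda$ agrees
with $\lambda^*$ on continuous functions.
\end{theorem}

With $\nu^*=0$, these are the conclusions of \cite[Theorem 2.1]{KAP}.
Condition~\eqref{eq:inward} says that the loss does not push predictions out of
$\Y$. It is automatic if $f^*$ takes values in the interior of $\Y$. It also
holds for the squared loss\footnote{If $\ell$ is required to be strictly convex
in both arguments jointly, add $|y|^2$. This affects none of our statements.}
$\ell(\hat y,y)=\frac12|\hat y-y|^2$, since then
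$g_{f^*}(x)=f^*(x)-\mathbb{E}[y|x]$ and $\mathbb{E}[y|x]\in\Y$.

The proof is in Appendix~\ref{app:main}, and the following formal calculation
explains it. Suppose that $-\dv(a\nabla f)=h$, with $|\nabla f|=1$ wherever
$a>0$. Squaring and integrating by parts gives
$\|h\|^2=\|\nabla f\,\nabla a\|^2+\|a\nabla^2f\|^2$. So we control
$\nabla f\,\nabla a$, which is the only derivative of $a$ that appears when a
function of $a$ is used as a factor in a test function. Testing with $af$
bounds $a$ in $L^2$. If $a'$ is a second solution, testing the difference of
the equations with $\operatorname{sign}(a-a')f$ gives $\int|a-a'|=0$.

The next example shows why uniqueness has to be understood within $L^1$.

\begin{example}\label{ex:charge}
Let $\mu$ be uniform on $[-1,1]^2$, let $\Y=[-3,3]$ and $\alpha=1$, and let
$y-2x_1$ be uniform on $[-1,1]$ given $x$. Use the squared loss. The conditions
of Theorem~\ref{thm:main} hold with $f^*=x_1$ and $\lambda^*=(1-x_1^2)/2$.
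Choose bounded functions $r_n(x_2)\ge0$, with supports of measure at most
$2^{-n}$, that converge to $1$ weakly as measures. Let $\lambda$ be a weak-$*$
cluster point of $r_n\lambda^*$ in $(L^\infty)^*$. Integration by parts in
$x_1$ gives $\lambda(\partial_1V)=\int x_1V\,d\mu$ for Lipschitz $V$. Hence
\[
  L_\sigma(v)-L_\sigma(f^*)\ge-\int x_1(v-f^*)\,d\mu
  =-\lambda(\partial_1v-1)\ge-\lambda(G_v).
\]
Since $G_{f^*}=0$, the pair $(f^*,\lambda)$ is a saddle point. But $\lambda$
has mass $1/3$ and is carried by sets of arbitrarily small measure, so it is
purely finitely additive.
\end{example}

\section{Necessity of the amendments and sharp integrability bound}
\label{sec:sharp}
The scalar theory might suggest that the hypothesis $\rho\in L^2$ is an
artifact of the method. For vector outputs it is the exact threshold among
Lebesgue exponents.

\begin{theorem}\textbf{\textit{(No integrable multiplier below $L^2$)}}
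\label{thm:sharp}
Let $\X=[-3,3]\times[0,1]$, let $\alpha=1$, and let $\ell$ be the squared loss.
There are a ball $\Y\subset\R^8$ and an absolutely continuous $\sigma$, with
$\inf\rho>0$ and $\rho\in L^q(\X)$ for every $q<2$, such that $f^*$ takes
values in the interior of $\Y$ and $\Lag$ has no saddle point with
$\lambda\in L^1(\X,\mu)$.
\end{theorem}

The construction is in Appendix~\ref{app:sharp} and is not used in the proof of
Theorem~\ref{thm:main}. The extra output coordinates act as thin lenses for the
flux of the first coordinate. A lens of thickness $\tau$ costs
$O(\tau^{1/q-1/2})$ in $L^q$, so for $q<2$ we can afford infinitely many, and
they focus the flux onto a null set.

The need for the reaction term is much easier to see.

\begin{example}
Let $\X=\Y=[0,1]$, let $\sigma$ be uniform, and let
$\ell(\hat y,y)=(\hat y+1)^2+y^2$. Then $f^*=0$ and $g_{f^*}=2$. If
\eqref{eq:poisson} held with $\nu^*=0$, for any multiplier at all, testing it
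with the constant $1$ would give $2=0$.
\end{example}

\section{Conclusion}
For square integrable input densities, the existence, integrability and
uniqueness of the multiplier in Lipschitz-constrained learning all follow from
one penalized equation. Below $L^2$ the theorem of \cite{KAP} fails in general.
Our method does not recover the $L^1$ results known for scalar outputs
\cite{FM,Amb}, and we have not determined the least output dimension in which
Theorem~\ref{thm:sharp} holds.

\appendix

\section{Mathematical preliminaries}\label{app:prelim}
After rescaling $\X$ and translating both sets, we may assume that $\alpha=1$,
that $0$ is interior to $\X$, and that $0\in\Y\subset B_R(0)$.

\medskip\noindent\textbf{Projection.}
The map $\mathrm{Id}-P_\Y$ is the gradient of the convex function
$\frac12\dist(\cdot,\Y)^2$. It is Lipschitz and monotone, and it vanishes
on $\Y$.

\medskip\noindent\textbf{Extension to a torus.}
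Let $f\in\Lip(\X;\Y)$ satisfy $|\nabla f|\le1$. Then
$|\nabla(f\circ P_\X)|\le1$ on $\R^d$. For smooth $f$ this is the chain rule,
as $P_\X$ is $1$-Lipschitz; in general, approximate $f$ uniformly by
mollifications of $f((1-s)\,\cdot)$. Extend $f$ by
\[
  f=\cos\gamma\cdot(f\circ P_\X),\qquad
  \gamma=\min\{\dist(\cdot,\X)/(2R),\ \pi/2\}.
\]
Since $f\circ P_\X$ is constant in the direction of $\nabla\gamma$, the two
terms of the product rule are orthogonal, and
\begin{equation}\label{eq:outside}
  |\nabla f|^2\le\cos^2\gamma+\tfrac14\sin^2\gamma<1
  \quad\text{a.e.\ outside }\X.
\end{equation}
The extension takes values in $\Y$ and has compact support. We regard it as a
map on a large flat torus $\T$.

\medskip\noindent\textbf{Translations.}
On $\T$, write $u_z=u(\cdot+z)$ and $D_zu=2u-u_z-u_{-z}$. For $u\in W^{1,2}$
and $M\in L^2$,
\begin{gather}
  \int M:\nabla D_zu=\int(M_z-M):(\nabla u_z-\nabla u),\label{eq:shift}\\
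  \|D_zu\|\le|z|\,\|\nabla u_z-\nabla u\|,\qquad
  D_zu=\int_0^1(\nabla u_{-sz}-\nabla u_{sz})z\,ds.\label{eq:second}
\end{gather}
We let $k_\delta$, $0<\delta<1$, be a standard mollifier supported in
$B_\delta(0)$, so that $\int|\nabla k_\delta|\le C/\delta$. Functions on $\X$
other than $f$ are extended by zero.

\section{Proof of Theorem~\ref{thm:main} (Saddle point of $\Lag$)}
\label{app:main}

\emph{(i) Minimizer and reduction.}
The feasible set is convex, and it is compact in the uniform norm by the
Arzel\`a--Ascoli theorem. The loss $L_\sigma$ is continuous and strictly convex
on it. So there is exactly one minimizer $f=f^*$, which we extend to $\T$ as
above. Put $A=\nabla f$ and $h=-\rho g_f$. As $g_f$ is bounded, $h\in L^2$. The
derivative of $L_\sigma$ at $f$ in the direction $v-f$ is $-\int h\cdot(v-f)$,
so
\begin{equation}\label{eq:vi}
  \int h\cdot(v-f)\le0\quad\text{for every feasible }v.
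\end{equation}

Let $(\bar f,\lambda)$ be any saddle point. Maximality in $\lambda$ forces
$G_{\bar f}\le0$ and $\lambda(G_{\bar f})=0$. Minimality then reads
$L_\sigma(\bar f)\le L_\sigma(v)+\lambda(G_v)$, so $\bar f=f$. Replace $v$ by
$f+s(v-f)$, use convexity of $v\mapsto G_v$, and let $s\downarrow0$:
\begin{equation}\label{eq:mult}
  \int h\cdot(v-f)\le\lambda(G_v)\quad\text{for every }v\in\Lip(\X;\Y).
\end{equation}

Call $(a,\nu)\in L^2(\X)\times L^2(\X;\R^m)$ a \emph{regular pair} if
\begin{gather}
  a\ge0,\qquad a(1-|A|^2)=0,\qquad \nu\in N_\Y(f)\qquad\text{a.e.},
  \label{eq:R1}\\
  \int aA:\nabla V=\int(h-\nu)\cdot V\quad\text{for all }V\in\Lip(\X;\R^m),
  \label{eq:R2}\\
  \sup\nolimits_\delta\|A\,\nabla(k_\delta*a)\|<\infty.\label{eq:R3}
\end{gather}
A regular pair gives the saddle point $(f,a/\rho)$. Indeed, maximality in
$\lambda$ follows from \eqref{eq:R1}, and for $v\in\Lip(\X;\Y)$ convexity gives
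\[
  L_\sigma(v)-L_\sigma(f)\ge-\int h\cdot(v-f)\ge-\int aA:(\nabla v-A)
  \ge-\int aG_v.
\]

Steps (ii)--(v) show that for each $\eta\in C^\infty(\T)$ there is a regular
pair with
\begin{equation}\label{eq:goal}
  \|\nu\|^2\le\int\nu\cdot h,\qquad\text{and}\qquad
  \lambda(\eta)\le\int a\eta\quad\text{for every saddle point }(f,\lambda).
\end{equation}
Step (vi) shows that there is only one regular pair $(a^*,\nu^*)$. These two
facts prove the theorem, with $\lambda^*=a^*/\rho\in L^1(\X,\mu)$. The three
optimality conditions are \eqref{eq:R1}, \eqref{eq:R2} and the feasibility of
$f$. Under \eqref{eq:inward} we have $\nu^*\cdot h\le0$, so $\nu^*=0$ by
\eqref{eq:goal}. Finally, \eqref{eq:goal} for $\eta$ and $-\eta$ shows that the
multiplier $\lambda$ of any saddle point agrees with $\lambda^*$ on smooth
functions, hence on continuous ones. If $\lambda\in L^1(\X,\mu)$, this means
$\lambda=\lambda^*$.

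\medskip\noindent\emph{(ii) The penalized equation.}
Fix $\eta$. We penalize the perturbed constraint $|\nabla u|^2+t\eta\le1$,
where $0<t\le\frac12$ and $t|\eta|\le\frac12$. Let $0<\eps\le t^2$. Constants
$C$ may depend on $\eta$ but not on $t,\eps,z,\delta$. Choose a smooth
nondecreasing $\phi$ equal to $\eps$ on $(-\infty,1]$ and to $1/\eps$ on
$[1+\eps,\infty)$, and let $\Phi'=\phi$. The convex coercive functional
\[
  \int_\T\tfrac12\Phi(|\nabla u|^2+t\eta)+\tfrac1{2\eps}\dist(u,\Y)^2
  +\tfrac12|u-f|^2-h\cdot u
\]
has a minimizer $u\in W^{1,2}(\T;\R^m)$. It solves
\begin{equation}\label{eq:pen}
  -\dv(a\nabla u)=H:=h+f-u-\nu,\qquad
  a=\phi(|\nabla u|^2+t\eta),\qquad \nu=\frac{u-P_\Y u}{\eps}.
\end{equation}
The flux $\phi(|\xi|^2+t\eta(x))\xi$ is Lipschitz in $(x,\xi)$ and strongly
monotone in $\xi$ with constant $\eps$. Testing with $D_zu$ and using
\eqref{eq:shift}--\eqref{eq:second} therefore gives
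$\|\nabla u_z-\nabla u\|\le C_\eps|z|$. Thus $u\in W^{2,2}$, and $a$ and
$a\nabla u$ lie in $W^{1,2}$. As $a$ is bounded and $\nabla a=0$ a.e.\ on
$\{|\nabla u|>2\}$, this justifies all the calculations below.

At each point either $a=\eps$ or $|\nabla u|^2+t\eta>1$. Also, either
$a=1/\eps$ or $|\nabla u|^2+t\eta<1+\eps$. Hence
\begin{equation}\label{eq:point}
  a\le\eps+2a|\nabla u|,\qquad
  a(|\nabla u|^2+t\eta-1)\ge-2\eps,\qquad
  |\nabla u|\le\sqrt{1+\eps-t\eta}+\eps a|\nabla u|.
\end{equation}

\medskip\noindent\emph{(iii) The $L^2$ bound.}
Monotonicity of $\mathrm{Id}-P_\Y$ gives
$\int H\cdot\nu=\int a\nabla u:\nabla\nu\ge0$. Since $|u|\le R+\eps|\nu|$, we
get $\|H\|^2+\|\nu\|^2\le\|h+f-u\|^2\le(C+\eps\|\nu\|)^2$. Therefore
\begin{equation}\label{eq:nu}
  \|H\|+\|\nu\|+\|u\|\le C,\qquad \|\nu\|^2\le\int\nu\cdot(h+f-u).
\end{equation}
Now square the equation and exchange the two derivatives by integration by
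parts:
\[
  \|H\|^2=\sum_{i,j}\int\partial_j(a\partial_iu)\cdot\partial_i(a\partial_ju)
  =\|\nabla u\,\nabla a\|^2+\|a\nabla^2u\|^2
  +\int a\nabla a\cdot\nabla|\nabla u|^2 .
\]
Because $\phi'\ge0$, we have $\nabla a\cdot\nabla(|\nabla u|^2+t\eta)\ge0$. So
the last integral is at least
$-t\int a\nabla a\cdot\nabla\eta=\frac t2\int a^2\Delta\eta$. With
$Q=H-\nabla u\,\nabla a$, it follows that
\begin{equation}\label{eq:square}
  -\dv(a^2\nabla u)=aQ,\qquad \|Q\|\le C(1+\sqrt t\,\|a\|).
\end{equation}
Test this equation with $u$. Since $a|u|\le Ra+|\nu|$,
\[
  \|a\nabla u\|^2\le C(1+\sqrt t\,\|a\|)(1+\|a\|).
\]
By \eqref{eq:point}, $\|a\|\le C+2\|a\nabla u\|$. So for all small $t$,
\begin{equation}\label{eq:L2}
  \|a\|+\|a\nabla u\|+\|Q\|\le C.
\end{equation}

\medskip\noindent\emph{(iv) A derivative bound that survives weak limits.}
Put $c=a^2$ and test \eqref{eq:square} with $D_zu$. By \eqref{eq:shift},
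\[
  2\int aQ\cdot D_zu=\int(c_z+c)|\nabla u_z-\nabla u|^2
  +\int(c_z-c)\big(|\nabla u_z|^2-|\nabla u|^2\big).
\]
As $c$ is a nondecreasing function of $|\nabla u|^2+t\eta$, the last integral
is at least $-t\int(c_z-c)(\eta_z-\eta)=-t\int cD_z\eta\ge-C|z|^2$. Let
$S(\delta)=\sup_{|z|\le\delta}\|a(\nabla u_z-\nabla u)\|$, which is finite. For
$|z|\le\delta$, the integral formula in \eqref{eq:second} gives
$\|aD_zu\|\le2\delta S(\delta)$. Hence
$S(\delta)^2\le C\delta S(\delta)+C\delta^2$, and so $S(\delta)\le C\delta$.
Mollifying \eqref{eq:pen} gives
\[
  \nabla u\,\nabla(k_\delta*a)=-k_\delta*H
  +\int a_{-z}(\nabla u-\nabla u_{-z})\nabla k_\delta(z)\,dz,
\]
and consequently
\begin{equation}\label{eq:comm}
  \|\nabla u\,\nabla(k_\delta*a)\|\le\|H\|+CS(\delta)/\delta\le C.
\end{equation}

\medskip\noindent\emph{(v) Passage to the limit.}
By \eqref{eq:point}, \eqref{eq:nu} and \eqref{eq:L2}, $u$ is bounded in
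$W^{1,2}$. For fixed $t$, let $v^t$ be a weak limit of $u$ along a sequence
$\eps\to0$. It takes values in $\Y$, since $\dist(u,\Y)=\eps|\nu|$. It
satisfies $|\nabla v^t|^2\le1-t\eta$, by the third inequality in
\eqref{eq:point}. Fix $\eps=\eps(t)\le t^2$ in that sequence with
$\int h\cdot(u-v^t)\le t^2$.

Test \eqref{eq:pen} with $2(u-f)$. Use $\nu\cdot(u-f)\ge0$, the identity
$2\nabla u:(\nabla u-A)=|\nabla u-A|^2+|\nabla u|^2-|A|^2$, and the second
inequality in \eqref{eq:point}. The result is
\begin{equation}\label{eq:master}
  2\|u-f\|^2+\int a|\nabla u-A|^2+\int a(1-|A|^2)
  \le t\int a\eta+2\int h\cdot(v^t-f)+Ct^2 .
\end{equation}
The map $v^t/(1+t\max|\eta|)$ is feasible, so by \eqref{eq:vi} the right side
is at most $Ct$. Thus each of the three nonnegative terms on the left tends to
zero with $t$.

Choose a sequence $t\to0$ along which $a\rightharpoonup\bar a$ and
$\nu\rightharpoonup\bar\nu$ in $L^2$. The first term in \eqref{eq:master} gives
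$u\to f$ in $L^2$, and hence $\nabla u\rightharpoonup A$. The second gives
$a(\nabla u-A)\to0$ in $L^1$, so $-\dv(\bar aA)=h-\bar\nu$ on $\T$. The third
gives $\bar a(1-|A|^2)=0$. By \eqref{eq:outside}, $\bar a$ vanishes outside
$\X$, and by the equation so does $\bar\nu$. For each $y\in\Y$, the inequality
$\nu\cdot(y-u)\le0$ passes to the limit, so $\bar\nu\in N_\Y(f)$ a.e. For fixed
$\delta$, $\nabla(k_\delta*a)\to\nabla(k_\delta*\bar a)$ uniformly, so
\eqref{eq:comm} yields \eqref{eq:R3}. Hence $(\bar a,\bar\nu)$ is a regular
pair.

The first inequality in \eqref{eq:goal} is the limit of \eqref{eq:nu}. For the
second, let $(f,\lambda)$ be a saddle point. By \eqref{eq:mult},
$2\int h\cdot(v^t-f)\le-t\lambda(\eta)$. Since the left side of
\eqref{eq:master} is nonnegative, $\lambda(\eta)\le\int a\eta+Ct$. Now let
$t\to0$.

\medskip\noindent\emph{(vi) Uniqueness of the regular pair.}
Let $(a,\nu)$ and $(a',\nu')$ be regular pairs, and put $w=a-a'$ and
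$w^\delta=k_\delta*w$. For $\psi\in\Lip(\X;\R^m)$ and $j\in\mathbb N$, test the
difference of the equations \eqref{eq:R2} with $V=\tanh(jw^\delta)\psi$. By
\eqref{eq:R3} and the Cauchy--Schwarz inequality,
\[
  \int w\tanh(jw^\delta)\,A:\nabla\psi
  \le\int|(\nu-\nu')\cdot\psi|
  +C\max|\psi|\,\big\|jw\sech^2(jw^\delta)\big\|.
\]
Let $\delta\to0$ and then $j\to\infty$. The function $s\sech^2s$ is bounded and
vanishes at $0$ and at $\pm\infty$, so dominated convergence gives
\begin{equation}\label{eq:kato}
  \int|w|\,A:\nabla\psi\le\int|(\nu-\nu')\cdot\psi|.
\end{equation}
Take $\psi(x)=\big(f(x)-f((1-s)x)\big)/s$ with $0<s<1$. Where $w\ne0$ we have
$|A|=1$, and so $A:\nabla\psi\ge(1-(1-s))/s=1$. As $s\to0$,
$\psi(x)\to A(x)x$ boundedly a.e. Moreover $\nu(x)\cdot A(x)x=0$ for a.e.\
interior point $x$, because $x'\mapsto\nu(x)\cdot f(x')$ is maximal at $x'=x$.
The same holds for $\nu'$. Hence \eqref{eq:kato} gives $\int|w|=0$. Then
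$\nu=\nu'$ by \eqref{eq:R2}. \qed

\section{Proof of Theorem~\ref{thm:sharp} (Failure below $L^2$)}
\label{app:sharp}
In this appendix, points of $\X$ are written $(s,x)$. We identify $\R^8$ with
$\R\times\mathbb{C}^3\times\R$, and a superscript $1$ denotes the first
component. We construct a map $f$ with $|\nabla f|=1$ a.e., and a weight
$a\ge0$ on $\{|s|>1\}$. We set $h=-\dv(a\nabla f)$ for $|s|>1$ and $h=0$ for
$|s|\le1$.

Let $s_n=-1-1/n$, $I_n=[s_n,s_{n+1}]$, $\theta_n=4^{-n}$ and $q_n=2-1/n$.
Choose $0\le r_1\in C_c^\infty(0,1)$ with integral $1$. For $-3\le s\le-2$, put
$f=se_1+\text{const}$ and $a=(s+3)r_1(x)$, so that $h=-r_1e_1$. We continue by
induction over the strips $I_n\times[0,1]$. At $s=s_n$, the map $f$ will be
independent of $x$, with $\partial_sf=e_1$, and $a$ will equal some
$r_n\in C_c^\infty(0,1)$.

\medskip\noindent\emph{(i) The map on one strip.}
Choose a smooth nonincreasing $W(s)$, equal to $1$ on the first third of $I_n$
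and to $\theta_n$ near $s_{n+1}$, with $W''=\beta_+^2-\beta_-^2$. Here
$\beta_-\ge0$ is a smooth bump supported in an interval of small length $\tau$,
the bump $\beta_+$ is its translate to the right by $|I_n|/3$, and
$\int\beta_\pm^2=3(1-\theta_n)/|I_n|$. Put $p=W'/W$ and
$B_\pm=\beta_\pm/\sqrt W$. Then, using H\"older's inequality,
\begin{equation}\label{eq:lens}
  p'+p^2=B_+^2-B_-^2,\qquad \|B_\pm\|_{L^{q_n}}=O(\tau^{1/q_n-1/2}).
\end{equation}
Let $\Lambda$ be the $4$-periodic function with $\Lambda(x)=x$ on $[-1,1]$ and
$\Lambda(x)=2-x$ on $[1,3]$. For $1/\eps\in4\mathbb N$, let
$\xi=\Lambda(x/\eps)$, which is uniformly distributed on $[-1,1]$. With
$\Theta_k(\xi)=\int_0^\xi\sqrt{2-t^k}\,dt$, define
\[
  F=\eps^2\Big(\tfrac12p\xi^2,\ B_-e^{i\xi^2/2},\ B_+e^{i\Theta_2(\xi)},\
  \tfrac\eps2p'e^{i\Theta_4(\xi)},\ 0\Big).
\]
In $|\nabla(se_1+F)|^2$, the terms in $\xi^2$ cancel by \eqref{eq:lens}, and
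those in $\xi^4$ cancel by the choice of $\Theta_4$. What remains is $1+E(s)$,
where
\[
  E=2\eps^2B_+^2+\eps^4\big(\tfrac12(p')^2+(B_-')^2+(B_+')^2\big)
  +\tfrac14\eps^6(p'')^2 .
\]
Take a smooth $\omega(s)\in[0,1]$ that vanishes near the ends of $I_n$ and
equals $1$ near $\supp W'$. Put $\gamma=\sqrt\eps\,\omega$ and
$c=\cos\sqrt\eps$. For small $\eps$, define
\[
  f=f(s_n,\cdot)+cF+e_1\int_{s_n}^s\cos\gamma
  +e_8\int_{s_n}^s\sqrt{\sin^2\gamma-c^2E}.
\]
Then $|\nabla f|=1$ a.e. Near both ends of $I_n$, the map $f$ is independent of
$x$ and $\partial_sf=e_1$.

\medskip\noindent\emph{(ii) The weight on one strip.}
Let $\zeta\in C_c^\infty(-1,1)$ take values in $[0,1]$. Let $\kappa(s)$ rise
smoothly from $0$ to $1$ strictly inside the first third of $I_n$. Put
\[
  Z=1-\kappa+\kappa\,\zeta(\xi/W)/W,\qquad a=r_n(x)Z,\qquad
  r_{n+1}=a(s_{n+1},\cdot).
\]
The flux $a\nabla f$ is smooth, because for $s\in\supp W'$ the factor $Z$
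vanishes near the folds $\xi=\pm1$. Let $\eps\to0$ with all other choices
fixed. Up to errors that tend to zero uniformly, the first component of
$\dv(a\nabla f)$ is
\[
  r_n\big[\partial_sZ+\partial_\xi(p\xi Z)\big]=r_n\kappa'\,(\zeta(\xi)-1),
\]
the next two are $r_nB_-\partial_\xi(Z\partial_\xi e^{i\xi^2/2})$ and
$r_nB_+\partial_\xi(Z\partial_\xi e^{i\Theta_2})$, and the last two are zero.
So
\[
  |h|\le C_1(1-\zeta(\xi))+C_2(B_-+B_+)+o(1),
\]
where $C_1$ is independent of $\zeta,\tau,\eps$, and $C_2$ is independent of
$\tau,\eps$.

We also need the test function $U_n=\min\{(|\xi|/W-1)_+,1\}$. It vanishes at
$s=s_n$, and $\varphi_n=U_n(s_{n+1},\cdot)$ equals $1$ outside a set of measure
$2\theta_n$. Since $\partial_sU_n+p\xi\,\partial_\xi U_n=0$, we have
$\nabla f^1\cdot\nabla U_n=O(\eps^2)$. Also $\partial_xf^1=O(\eps)$. Choosing
first $\zeta$, then $\tau$, and then $\eps$, we can arrange that on
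$I_n\times[0,1]$
\begin{equation}\label{eq:stage}
  \|h\|_{L^{q_n}}\le\theta_n,\qquad
  |\nabla f^1\cdot\nabla U_n|\le\theta_n,\qquad
  |\partial_xf^1|\,\|\varphi_k'\|_{L^\infty}\le\theta_n\quad(k<n).
\end{equation}

\medskip\noindent\emph{(iii) The learning problem.}
The Lipschitz map $f$ has a constant limit at $s=-1$, which we normalize to be
$-e_1$. Put $f=se_1$ for $-1\le s\le0$. Extend $f$ oddly and $a$ evenly in $s$.
By \eqref{eq:stage}, $h\in L^q(\X)$ for all $q<2$, and
\begin{equation}\label{eq:net}
  \int_{\{s<-1\}}h^1\le-1+\sum_n\theta_n=-\tfrac23 .
\end{equation}
Let $|\nabla v|\le1$ and $V=v-f$, so that $\nabla f:\nabla V\le0$. Integration
by parts gives
\[
  \int_{\{|s|>|s_n|\}}h\cdot V
  \le\int_0^1r_n\big[V^1(|s_n|,x)-V^1(s_n,x)\big]dx
  \le2\big(|s_n|-f^1(|s_n|,0)\big)\int_0^1r_n .
\]
Here $\int r_n=-\int_{\{s<s_n\}}h^1$ is bounded, and $|s_n|$ and
$f^1(|s_n|,0)$ both tend to $1$. Hence $\int h\cdot(v-f)\le0$.

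Let $\rho=(1+|h|)/K$, where $K$ normalizes the mass. Given the input, let $y$
be uniform in the unit ball centered at $f+h/(1+|h|)$. Let $\Y$ be the closed
ball of radius $\max|f|+2$ about the origin. Then $-\rho g_f=h/K$, so $f$ is
the minimizer of \eqref{eq:problem} by convexity. Its values are interior
to $\Y$.

\medskip\noindent\emph{(iv) Nonexistence of an integrable multiplier.}
Any saddle point has first entry $f$, as in step (i) of
Appendix~\ref{app:main}. Suppose that its multiplier $\lambda$ lies in
$L^1(\X,\mu)$, and put $b=K\rho\lambda\in L^1(\X)$. Since $f$ has interior
values, it may be varied in every Lipschitz direction. Thus
\begin{equation}\label{eq:b}
  \int b\,\nabla f^1\cdot\nabla V=\int h^1V
  \quad\text{for all }V\in\Lip(\X;\R).
\end{equation}
Take $V=U_n$ for $s\in I_n$, $V=\varphi_n(x)$ for $s_{n+1}\le s\le-1$,
$V=-s\varphi_n(x)$ for $-1\le s\le0$, and $V=0$ elsewhere. By
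\eqref{eq:stage},
\[
  \int_{\{-1<s<0\}}b\,\varphi_n\le\theta_n\|b\|_{L^1}+\sum_{k\ge n}\theta_k
  \longrightarrow0 .
\]
As $b\ge0$ and $\varphi_n\to1$ in measure, $b=0$ a.e.\ on $\{-1<s<0\}$. Now
\eqref{eq:b} with $V=\min\{1,(-s)_+\}$ gives $\int_{\{s<-1\}}h^1=0$, which
contradicts \eqref{eq:net}. \qed

\end{document}
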